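\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\tr}{tr}
\newcommand{\num}{\mathrm{num}}

\begin{document}
\title[Universal and log-optimal portfolios: a short proof]
{Universal, best retrospective and log-optimal portfolios: a short proof
that the growth rates agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cuchiero, Schachermayer and Wong showed that, when the market weights form
an ergodic Markov process, three portfolios grow at the same rate: the best
Lipschitz portfolio map in hindsight, a universal mixture of such maps, and
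the log-optimal portfolio. We give a short, self-contained proof. One
chain of inequalities identifies the first two rates, and the comparison
with the third needs only lower semicontinuity, which is Fatou's lemma.
No auxiliary optimization problem is solved, and in discrete time the
optimal rate may be infinite. The same argument proves the continuous time
theorem for functionally generated portfolios.
\end{abstract}

\maketitle

\section{Introduction}

R.~Fernholz and I.~Karatzas \cite{FK} asked how T.~Cover's universal
portfolio \cite{Cover} fits into stochastic portfolio theory \cite{F}.
Cover's investor spreads her capital over all constant rebalancing rules
and matches the growth rate of the best one. In stochastic portfolio theory
the rules depend on the current market weights. L.~Wong \cite{Wong} carried
Cover's construction over to families of such rules in markets with bounded
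relative returns. C.~Cuchiero, W.~Schachermayer and L.~Wong \cite{CSW} then
showed that, in an ergodic Markov market, a mixture of Lipschitz rules
grows as fast as the log-optimal portfolio, whose construction requires
knowing the model. The purpose of this note is to give a simpler proof of
their theorem. Statements of \cite{CSW} are cited by their numbers in the
arXiv version of November 2016.

\subsection{Summary of the main results}

Let $\Delta^d=\{x\in(0,1)^d:\sum_jx^j=1\}$, with closure $\bar\Delta^d$.
The market weights $\mu_t$ take values in $\Delta^d$, and wealth is
measured in units of the market portfolio. Let $\mathcal L^M$ be the class
of $M$-Lipschitz portfolio maps whose weights are at least $1/(Md)$. The
quantities to be compared are
\begin{itemize}
\item the wealth $V_T^{*,M}$ of the map in $\mathcal L^M$ that turns out to
be best at time $T$;
\item the wealth $V_T(\nu)$ of the universal portfolio, where the
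probability measure $\nu$ on $\bigcup_M\mathcal L^M$ has full support on
every $\mathcal L^M$;
\item the wealth $\hat V_T$ of the long-only log-optimal portfolio.
\end{itemize}
The main theorem \cite[Theorem 1.1, Corollary 3.11]{CSW} is the following.
Its precise form is Corollary \ref{cor:discrete} below.

\begin{theorem}\label{th:main}
If $(\mu_t)_{t=0}^\infty$ is an ergodic time-homogeneous Markov chain,
then almost surely the limits below exist and
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac1T\log V_T^{*,M}
=\lim_{T\to\infty}\frac1T\log V_T(\nu)
=\lim_{T\to\infty}\frac1T\log\hat V_T .
\]
\end{theorem}

We also prove the accompanying model-free statement for fixed $M$
\cite[Theorem 3.9]{CSW} and the continuous time versions of both
\cite[Theorem 4.11, Corollary 4.13]{CSW}. The proof is simpler than that
of \cite{CSW} in three places.

First, \cite[Theorem 3.10]{CSW} introduces a fourth portfolio, the
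log-optimal one within $\mathcal L^M$. It compares the expected log-wealth
of this portfolio with that of the universal one, and returns to almost
sure statements through the $L^1$ ergodic theorem. We omit this stage. The
inequality \eqref{eq:net} that proves the model-free statement also
identifies the growth rate for fixed $M$. It gives a limit, where
\cite[Theorem 3.10]{CSW} gives a lower limit, and it avoids a comparison
that can fail (Remark \ref{rem:comparison}).

Second, the most technical step, \cite[Lemma 3.8]{CSW}, estimates the loss
from replacing the log-optimal map by a Lipschitz one, separately on three
parts of the simplex. No estimate is needed. A lower bound on the weights
bounds the log-returns from below, and then Fatou's lemma gives the
inequality in the required direction. The hypothesis that the optimal rate
is finite \cite[Assumption 3.6]{CSW} becomes superfluous.

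Third, in continuous time we read the growth rates of the generated
portfolios from the drift in Fernholz's master equation. This drift is
nonnegative, so Fatou's lemma applies again. We need neither the general
growth rate formula of \cite[Theorem 4.9(i)]{CSW} nor optimizers within the
classes of generating functions.

The individual tools are known; the contribution is the shorter route. The
finite net argument of Lemma \ref{lem:net} is standard, and appears for
bounded returns in \cite[Lemmas 3.5 and 3.6]{Wong}. The coordinatewise
comparison that removes the bound on returns comes from A.~Blum and
A.~Kalai \cite{BK} and is used in \cite{CSW}, as are the mixing with equal
weights and the bound \eqref{eq:floor}. Lemma \ref{lem:num} is the
classical optimality argument, in the form given by P.~Algoet and T.~Cover
\cite{AC}; compare \cite{Bech} and \cite[Lemmas 3.12 and 3.13]{CSW}.
P.~Gaillard and P.~Baudin \cite{GB} pass from pathwise bounds against
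Lipschitz rules to ergodic optimality for bounded losses. Growth rates are
computed from the master equation in \cite{KR} and \cite[Lemma 3.5]{IL},
and the latter paper also exploits the sign of the drift and smooth concave
approximation. For an extension of \cite{CSW} beyond functionally generated
portfolios, see \cite{ACLP}.

Section \ref{sec:overview} fixes the setting and proves the two classical
lemmas. Theorem \ref{th:main} is proved in Section \ref{sec:discrete}.
Besides elementary measure theory, its proof uses only the theorems of
Birkhoff and of Arzel\`a--Ascoli and the density of Lipschitz functions in
$L^1$. Section \ref{sec:continuous} treats continuous time.

\section{Universal portfolios, portfolio maps and log-optimality}
\label{sec:overview}

\subsection{Cover's universal portfolio}

Consider strategies indexed by a nonempty totally bounded metric space $K$,
with wealth $V_T^\theta>0$ for $\theta\in K$. Time may be discrete or
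continuous. Let $\nu$ be a Borel measure on $K$ of mass at most one with
\emph{full support}, meaning that every open ball has positive measure.
Placing the amount $\nu(d\theta)$ in strategy $\theta$ and leaving it there
produces the wealth $\int V_T^\theta\,\nu(d\theta)$. Put
\[
r_T(\theta)=\frac1T\log V_T^\theta,\qquad
r_T^*=\sup_Kr_T,\qquad
r_T^\nu=\frac1T\log\int_KV_T^\theta\,\nu(d\theta).
\]

\begin{lemma}\label{lem:net}
Suppose that the functions $r_T$, $T\ge1$, have a common Lipschitz
constant $C$.
\begin{enumerate}
\item[(i)] Then $r_T^*-r_T^\nu\to0$ as $T\to\infty$.
\item[(ii)] Allow $r_T$ and $C$ to be random. If, for each $\theta$,
$r_T(\theta)$ converges a.s.\ to a constant $L^\theta\in(-\infty,\infty]$,
then $r_T^*$ and $r_T^\nu$ converge a.s.\ to $\sup_{\theta\in K}L^\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cover $K$ by open $\epsilon$-balls with centres in a finite set $F$, and
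let $\delta>0$ be the least of their measures. Integrating over the ball
with the best centre gives the first inequality in
\begin{equation}\label{eq:net}
\max_Fr_T-C\epsilon+\frac{\log\delta}{T}
\;\le\;r_T^\nu\;\le\;r_T^*\;\le\;\max_Fr_T+C\epsilon ,
\end{equation}
and the other two are immediate. Letting $T\to\infty$ and then
$\epsilon=1/n\to0$ proves (i). In case (ii) it also proves
$\limsup_Tr_T^*\le\sup_\theta L^\theta$ a.s., because $F$ is finite.
Conversely, $\liminf_Tr_T^*\ge L^\theta$ a.s.\ for each $\theta$, and we
let $\theta$ run through a maximizing sequence.
\end{proof}

\subsection{Stochastic portfolio theory}

A \emph{portfolio map} is a Borel function $\pi:\Delta^d\to\bar\Delta^d$.
It prescribes holding the fraction $\pi^j(x)$ of wealth in stock $j$ when
the market weights equal $x$. Along a sequence $(\mu_t)_{t=0}^\infty$ in
$\Delta^d$, its relative wealth is given by
\begin{equation}\label{eq:wealth}
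\log V_T^\pi=\sum_{t=0}^{T-1}\ell_\pi(\mu_t,\mu_{t+1}),\qquad
\ell_\pi(x,y)=\log\langle\pi(x),y/x\rangle ,
\end{equation}
where $y/x$ is the coordinatewise quotient. For a probability measure $\nu$
on a family of portfolio maps such that $(\pi,x)\mapsto\pi(x)$ is jointly
measurable, we write $V_T(\nu)=\int V_T^\pi\,\nu(d\pi)$.

\subsection{The log-optimal portfolio}

Let $\mu$ be a Markov chain in $\Delta^d$ with transition kernel
$\rho(x,dy)$, and set
\[
L(x)=\max_{p\in\bar\Delta^d}\int\log\langle p,y/x\rangle\,\rho(x,dy).
\]
We have $0\le L(x)<\infty$, since $p=x$ gives the value $0$ and $y/x$ is
bounded for fixed $x$. As in \cite{CSW}, the \emph{log-optimal portfolio}
is a measurable choice $\hat\pi(x)$ of maximizer, and
$\hat V=V^{\hat\pi}$.

\begin{lemma}\label{lem:num}
For all $x\in\Delta^d$ and $p\in\bar\Delta^d$,
\begin{equation}\label{eq:KT}
\int\frac{\langle p,y/x\rangle}{\langle\hat\pi(x),y/x\rangle}\,
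\rho(x,dy)\le1 .
\end{equation}
Consequently every mixture satisfies $V_T(\nu)=o(T^2\hat V_T)$ a.s.
\end{lemma}

\begin{proof}
Call the integrand $R$, and let $0<a\le\frac12$. Since
$(1-a)\hat\pi(x)+ap$ is no better than $\hat\pi(x)$,
\[
\int\frac{\log(1+a(R-1))}{a}\,\rho(x,dy)\le0 .
\]
This integrand is at least $-2$ and tends to $R-1$ as $a\downarrow0$, so
Fatou's lemma gives \eqref{eq:KT}. Successive conditioning now yields
$\mathbb E[V_T^\pi/\hat V_T]\le1$ for every $\pi$. By Tonelli's theorem,
$\sum_{T\ge1}T^{-2}V_T(\nu)/\hat V_T$ has finite expectation, so its terms
tend to zero a.s.
\end{proof}

\section{Comparing the three portfolios -- discrete time}
\label{sec:discrete}

\subsection{The three types of portfolios}

\subsubsection{The best retrospective and the universal portfolio}

\begin{definition}
For $M\ge1$, let $\mathcal L^M$ consist of the portfolio maps that are
$M$-Lipschitz for $\|\cdot\|_1$ and satisfy $\pi^j\ge1/(Md)$ for all $j$.
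We use the metric $\|\pi-\sigma\|_\infty=\sup_x\|\pi(x)-\sigma(x)\|_1$. For
a Borel probability measure $\nu$ on
$\mathcal L=\bigcup_{M=1}^\infty\mathcal L^M$, put
\[
V_T^{*,M}=\sup_{\pi\in\mathcal L^M}V_T^\pi,\qquad
V_T^M(\nu)=\int_{\mathcal L^M}V_T^\pi\,\nu(d\pi).
\]
\end{definition}

The classes $\mathcal L^M$ increase with $M$ and are totally bounded by the
Arzel\`a--Ascoli theorem. We say that $\nu$ has full support on
$\mathcal L^M$ if its restriction to that space has full support. This
holds for every integer $M$ for the measure $\nu=\sum_M2^{-M}\nu^M$ of
\cite{CSW}, where each $\nu^M$ is a probability measure on $\mathcal L^M$
with full support.

Any $x,y\in\Delta^d$ have a coordinate with $y^j\ge x^j$. Therefore
\begin{equation}\label{eq:floor}
\ell_\pi(x,y)\ge\log\min_j\pi^j(x).
\end{equation}

\subsubsection{The log-optimal portfolio}

Let $\rho$ be an invariant law of the chain, and put
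$Q(dx,dy)=\rho(dx)\rho(x,dy)$. We use ergodicity in the following form.

\begin{assumption}\label{ass:erg}
For every real Borel function $f$ with $f^-\in L^1(Q)$,
\[
\frac1T\sum_{t=0}^{T-1}f(\mu_t,\mu_{t+1})\longrightarrow\int f\,dQ
\qquad\text{a.s.}
\]
\end{assumption}

For an ergodic chain with $\mu_0\sim\rho$ this is Birkhoff's theorem,
applied to the truncations $f\wedge n$ if the integral is infinite. By
conditioning on $\mu_0$, the almost sure conclusions below then hold for
$\rho$-almost every starting point, as in \cite[Theorem 3.7]{CSW}. Any
other initial law for which Assumption \ref{ass:erg} holds is allowed too.

The function $\ell_\pi^-$ is $Q$-integrable for $\pi\in\mathcal L$ by
\eqref{eq:floor}. It is also integrable for $\pi=\hat\pi$, because
\eqref{eq:KT} with $p=x$ gives $\int e^{-\ell_{\hat\pi}}dQ\le1$. Hence, for
each $\pi\in\mathcal L\cup\{\hat\pi\}$,
\begin{equation}\label{eq:rate}
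\frac1T\log V_T^\pi\longrightarrow L^\pi:=\int\ell_\pi\,dQ
\qquad\text{a.s.}
\end{equation}
Write $L=L^{\hat\pi}=\int L(x)\,\rho(dx)\in[0,\infty]$ and
$L_M=\sup_{\pi\in\mathcal L^M}L^\pi$.

\begin{lemma}\label{lem:fatou}
We have $\lim_{M\to\infty}L_M\ge L$.
\end{lemma}

\begin{proof}
Lipschitz functions are dense in $L^1(\rho)$, so there are Lipschitz maps
$\sigma_n$ converging to $\hat\pi$ $\rho$-a.e. Composing with the Euclidean
projection onto $\bar\Delta^d$, we may take them to be portfolio maps. For
$0<\epsilon<1$, the maps
$\pi_n=(1-\epsilon)\sigma_n+\epsilon(\frac1d,\dots,\frac1d)$ lie in
$\mathcal L$ and satisfy
\[
\ell_{\pi_n}\ge\log(\epsilon/d),\qquad
\lim_n\ell_{\pi_n}\ge\ell_{\hat\pi}+\log(1-\epsilon)\quad Q\text{-a.e.}
\]
By Fatou's lemma,
$\lim_ML_M\ge\liminf_nL^{\pi_n}\ge L+\log(1-\epsilon)$. Let
$\epsilon\to0$.
\end{proof}

\subsection{Equality of the asymptotic growth rates}

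\begin{theorem}\label{th:fixed}
Let $\nu$ have full support on $\mathcal L^M$. Along every sequence in
$\Delta^d$,
\[
\lim_{T\to\infty}\frac1T\bigl(\log V_T^{*,M}-\log V_T^M(\nu)\bigr)=0 .
\]
Under Assumption \ref{ass:erg}, both $\frac1T\log V_T^{*,M}$ and
$\frac1T\log V_T^M(\nu)$ converge a.s.\ to $L_M$.
\end{theorem}

\begin{proof}
If $\pi,\sigma\in\mathcal L^M$ are at distance $\eta$, then
$\pi^j\le\sigma^j+\eta\le(1+Md\eta)\sigma^j$ for all $j$. By
\eqref{eq:wealth}, $V_T^\pi\le(1+Md\eta)^TV_T^\sigma$. Thus
$\pi\mapsto\frac1T\log V_T^\pi$ is $Md$-Lipschitz, whatever the path. Apply
Lemma \ref{lem:net} and \eqref{eq:rate}.
\end{proof}

\begin{corollary}\label{cor:discrete}
Let Assumption \ref{ass:erg} hold, and let $\nu$ have full support on
$\mathcal L^M$ for $M=1,2,\dots$. Then, almost surely,
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac1T\log V_T^{*,M}
=\lim_{T\to\infty}\frac1T\log V_T(\nu)
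=\lim_{T\to\infty}\frac1T\log\hat V_T=L .
\]
\end{corollary}

\begin{proof}
The inner limit on the left is $L_M$ by Theorem \ref{th:fixed}. Almost
surely,
\[
L\le\lim_ML_M\le\liminf_T\frac{\log V_T(\nu)}T
\le\limsup_T\frac{\log V_T(\nu)}T\le\lim_T\frac{\log\hat V_T}T=L .
\]
The first inequality is Lemma \ref{lem:fatou}. The second follows from
$V_T^M(\nu)\le V_T(\nu)$ and Theorem \ref{th:fixed}. The last is Lemma
\ref{lem:num}, and the equality is \eqref{eq:rate}.
\end{proof}

This completes the proof of Theorem \ref{th:main}. The next remark is not
used elsewhere.

\begin{remark}\label{rem:comparison}
By \eqref{eq:rate}, a maximizer of $L^\pi$ over $\mathcal L^M$ grows at
rate $L_M$. So Theorem \ref{th:fixed} confirms the equalities of
\cite[Theorem 3.10]{CSW}. The proof given there uses the inequality
\[
\mathbb E[\log V_T^M(\nu)]\le
\sup_{\pi\in\mathcal L^M}\mathbb E[\log V_T^\pi],
\]
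which can fail. Take $d=M=2$ and identify points of the simplex with their
first coordinates. Consider the stationary chain on four states that
follows the loops $\frac12\leftrightarrow\frac34$ and
$\frac12-h\leftrightarrow\frac14$, except that at each step, with
probability $h$, it jumps to a uniformly chosen state.

At $h=0$, a map in $\mathcal L^M$ with $\pi(\frac12)=p$ earns the factors
$\frac12+p$ and $\frac32-p$ on the two moves away from $\frac12$. Their
product is at most $1$, and each return move earns at most $\frac53$. Hence
the right side, which equals $TL_M$, is at most
$T(\frac12\log\frac53+O(h))$. On either loop alone, however, some map in
$\mathcal L^M$ earns $\frac54\cdot\frac53>2$ per round trip. By Theorem
\ref{th:fixed} there is a $T$ with $\log V_T^M(\nu)>\frac T2\log2$ on all
four paths that occur at $h=0$. For this $T$ and small $h>0$, the
inequality is violated by continuity.
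\end{remark}

\section{Comparing the three portfolios -- continuous time and functionally
generated portfolios}\label{sec:continuous}

\subsection{Functionally generated portfolios}

A \emph{generating function} is a concave $C^2$ function
$G:\Delta^d\to(0,\infty)$. To take partial derivatives, we extend it to be
constant in the direction $\mathbf 1=(1,\dots,1)$. It generates the
portfolio map
\[
\pi^G(x)^i=x^i\bigl(D^i\log G(x)+1-\langle x,\nabla\log G(x)\rangle\bigr),
\]
whose relative wealth solves
$dV_t^G/V_t^G=\nabla\log G(\mu_t)^\top d\mu_t$ with $V_0^G=1$. It\^o's
formula for $\log G(\mu_t)$ turns this into the master equation of
\cite{F},
\begin{equation}\label{eq:master}
\log V_T^G=\log\frac{G(\mu_T)}{G(\mu_0)}
-\sum_{i,j}\int_0^T\frac{D^{ij}G}{2G}(\mu_t)\,d[\mu^i,\mu^j]_t .
\end{equation}
As in \cite{CSW}, this formula gives the wealth along any continuous path
in $\Delta^d$ that has a continuous quadratic variation $[\mu]$ in the
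sense of H.~F\"ollmer \cite{Fo}.

For $M\ge1$ and $0<\alpha\le1$, let $\mathcal G^{M,\alpha}$ be the set of
concave functions in the H\"older space $C^{2,\alpha}(\bar\Delta^d)$ with
$\|G\|_{C^{2,\alpha}}\le M$ and $G\ge1/M$. We give it the metric of the
norm $\|G\|_{C^2}=\max_{|\mathbf k|\le2}\|D^{\mathbf k}G\|_\infty$, in
which it is totally bounded by the Arzel\`a--Ascoli theorem.

\subsection{The three types of portfolios}

\subsubsection{The best retrospective and the universal portfolio}

For a Borel probability measure $m$ on one of these classes, or on a
countable union of them, put
\[
V_T^{*,M,\alpha}=\sup_{G\in\mathcal G^{M,\alpha}}V_T^G,\qquad
V_T(m)=\int V_T^G\,m(dG).
\]
In \cite{CSW} the mixture is labelled by the image $\nu$ of $m$ under
$G\mapsto\pi^G$.

\subsubsection{The log-optimal portfolio}

The stochastic model is a diffusion in $\Delta^d$,
\[
d\mu_t=c(\mu_t)\lambda(\mu_t)\,dt+\sqrt{c(\mu_t)}\,dW_t .
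\]
Here $W$ is a Brownian motion, $c$ and $\lambda$ are Borel, $c$ is positive
semidefinite with $c\mathbf 1=0$, and
$\int_0^T(\lambda^\top c\lambda)(\mu_t)\,dt<\infty$ for all $T$. The wealth
of the log-optimal, or num\'eraire, portfolio solves
$dV_t^{\num}/V_t^{\num}=\lambda(\mu_t)^\top d\mu_t$ with $V_0^{\num}=1$.
Indeed, if $dV_t/V_t=\theta_t^\top d\mu_t$ and $V_0=1$, then It\^o's
formula gives
\begin{equation}\label{eq:ratio}
V/V^{\num}=\mathcal E\Bigl(\int_0^\cdot
(\theta_t-\lambda(\mu_t))^\top\sqrt{c(\mu_t)}\,dW_t\Bigr),
\end{equation}
which is a positive local martingale and thus a supermartingale.

\begin{assumption}\label{ass:ergc}
There is a probability measure $\rho$ with $\int\tr c\,d\rho<\infty$ such
that $\frac1T\int_0^Tf(\mu_t)\,dt\to\int f\,d\rho$ a.s.\ for every Borel
$f\ge0$ for which the time integrals are a.s.\ finite.
\end{assumption}

\begin{assumption}\label{ass:grad}
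We have $\lambda=\nabla\log\hat G$ for a generating function $\hat G$, and
$L^{\num}:=\frac12\int\lambda^\top c\lambda\,d\rho<\infty$.
\end{assumption}

These are the hypotheses of \cite[Corollary 4.13]{CSW}, with ergodicity
again expressed through Birkhoff's theorem, except that $\hat G$ need not
be $C^2$ up to the boundary. For a generating function $G$ define
\[
g_G=-\frac{\tr(c\,D^2G)}{2G}\ge0,\qquad L^G=\int g_G\,d\rho,
\]
and put $L_{M,\alpha}=\sup_{G\in\mathcal G^{M,\alpha}}L^G$. Since
$d[\mu]_t=c(\mu_t)\,dt$, the master equation and Assumption \ref{ass:ergc}
give
\begin{equation}\label{eq:ratec}
\frac1T\bigl(\log V_T^G-\log G(\mu_T)\bigr)\longrightarrow L^G
\qquad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:fatouc}
Under Assumptions \ref{ass:ergc} and \ref{ass:grad}, almost surely,
\[
\lim_{T\to\infty}\frac1T\log V_T^{\num}=L^{\num}
\le\liminf_{M\to\infty}L_{M,1/M}.
\]
\end{lemma}

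\begin{proof}
We have $\log V^{\num}=N+\frac12\langle N\rangle$, where
$N=\int_0^\cdot(\lambda^\top\sqrt c)(\mu_t)\,dW_t$ and
$\langle N\rangle_T/T\to2L^{\num}$. As $N$ is a Brownian motion run at the
clock $\langle N\rangle_T=O(T)$, we get $N_T/T\to0$. This proves the
equality. Moreover $V^{\num}=V^{\hat G}$, and $\hat G$ is bounded above by
concavity. So \eqref{eq:ratec} shows $L^{\num}\le L^{\hat G}$.

Fix a smooth probability density $\varphi$ with compact support in
$\Delta^d$, and for $n\ge2$ set
\[
G_n(x)=\int_{\Delta^d}\hat G\bigl((1-\tfrac1n)x+\tfrac1ny\bigr)
\varphi(y)\,dy .
\]
For $x$ near $\bar\Delta^d$ in its affine hull, the argument of $\hat G$
stays in a compact subset of $\Delta^d$. There $G_n$ is positive, concave
and, being a rescaled convolution, smooth. Its $C^{2,\alpha}$ norms are
bounded uniformly in $\alpha\le1$, so $G_n\in\mathcal G^{M,1/M}$ for all
large $M$. On $\Delta^d$ we have $G_n\to\hat G$ and $D^2G_n\to D^2\hat G$
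pointwise, hence $0\le g_{G_n}\to g_{\hat G}$. By Fatou's lemma,
$L^{\hat G}\le\liminf_nL^{G_n}\le\liminf_ML_{M,1/M}$.
\end{proof}

\subsection{Equality of the asymptotic growth rates}

\begin{theorem}\label{th:fixedc}
Let $m$ be a probability measure on $\mathcal G^{M,\alpha}$ with full
support. Along every path with
$A:=\sup_{T\ge1}\frac1T\tr[\mu]_T<\infty$,
\[
\lim_{T\to\infty}\frac1T\bigl(\log V_T^{*,M,\alpha}-\log V_T(m)\bigr)=0 .
\]
Under Assumption \ref{ass:ergc}, both $\frac1T\log V_T^{*,M,\alpha}$ and
$\frac1T\log V_T(m)$ converge a.s.\ to $L_{M,\alpha}$.
\end{theorem}

\begin{proof}
We estimate as in \cite[Lemma 4.4]{CSW}. If
$G,H\in\mathcal G^{M,\alpha}$ are at distance $\eta$, then
\[
|\log G-\log H|\le M\eta,\qquad
|D^{ij}G/G-D^{ij}H/H|\le(M+M^3)\eta .
\]
The total variation of $[\mu^i,\mu^j]$ on $[0,T]$ is at most
$\frac12([\mu^i,\mu^i]_T+[\mu^j,\mu^j]_T)$. By \eqref{eq:master}, the maps
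$G\mapsto\frac1T\log V_T^G$, $T\ge1$, therefore have the Lipschitz constant
$2M+\frac d2(M+M^3)A$. Under Assumption \ref{ass:ergc} we have $A<\infty$
a.s., and $\frac1T\log V_T^G\to L^G$ a.s.\ by \eqref{eq:ratec}, since
$\log G$ is bounded. Apply Lemma \ref{lem:net}.
\end{proof}

\begin{corollary}
Let Assumptions \ref{ass:ergc} and \ref{ass:grad} hold. Let
$m=\sum_{M=1}^\infty2^{-M}m^M$, where $m^M$ is a probability measure on
$\mathcal G^{M,1/M}$ with full support. Then, almost surely,
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac1T\log V_T^{*,M,1/M}
=\lim_{T\to\infty}\frac1T\log V_T(m)
=\lim_{T\to\infty}\frac1T\log V_T^{\num}=L^{\num}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:ratio} and Tonelli's theorem, $Z=V(m)/V^{\num}$ is a
nonnegative supermartingale. The maximal inequality shows that it is a.s.\
bounded on the rational times. Its paths are lower semicontinuous by
Fatou's lemma, so the same bound holds at all times. Combining this with
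Lemma \ref{lem:fatouc}, Theorem \ref{th:fixedc} and
$V_T(m)\ge2^{-M}V_T(m^M)$, we obtain a.s.
\begin{align*}
L^{\num}&\le\liminf_ML_{M,1/M}\le\limsup_ML_{M,1/M}
\le\liminf_T\frac{\log V_T(m)}T\\
&\le\limsup_T\frac{\log V_T(m)}T
\le\lim_T\frac{\log V_T^{\num}}T=L^{\num}.
\end{align*}
The inner limit in the statement is $L_{M,1/M}$ by Theorem
\ref{th:fixedc}.
\end{proof}

\end{document}
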